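# The Minimax Cost of Learning a Long-Window Future Gradient Generator from a Zero Start

Claude

*Autonomous unpublished manuscript*

## Abstract

Future Gradient Descent (FGD) trains a model on a forecast of the next gradient. Its theory considers convex combinations of the last $b$ gradients, with gradient norms at most $M$ and zero losses before the first round. It bounds the average excess over the best such forecast in $T$ rounds by $O(M^2\sqrt{\log b/T})$. We determine how far this term can be improved for long windows. If the best forecast has total squared error at most $L$, the minimax total excess is
$$\Theta\Big(M\sqrt{L\log(1+L/M^2)}\Big)$$
whenever $b\ge\max\{2,(L/M^2)^{2/3}\}$ and $T\ge 2L/M^2+131$. The rate contains neither $b$ nor $T$. The lower bound holds for every algorithm, already on one-parameter logistic losses. The upper bound holds for smooth non-convex losses and is attained by a variant of FGD that stores all past losses. Up to its optimization tolerance, this variant is within a universal factor of the best forecast with no additive term, even for unbounded gradients. The zero start is essential: with an arbitrary initial history, a total excess of order $M^2\log b$ is unavoidable.

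## 1 Introduction

A periodically retrained recommendation model is fitted to past data and then evaluated on future data. Ye et al. (2022) address this mismatch with FGD, which forecasts the gradient of the next loss and descends along the forecast. For forecasts that are convex combinations of the last $b$ gradients, their local regret bound has three parts:

1. an optimization error;
2. the average error $Q$ of the best forecast in hindsight;
3. a term $M^2\sqrt{\log b/T}$ that pays for learning the forecast.

The third part matters most when forecasting works well. The scenario that motivates FGD has $Q=O(1/T)$, so the learning term dominates $Q$. Small-loss bounds from online regression reduce it to order $M^2\log b/T$ in this scenario (Kivinen and Warmuth, 1997; Auer et al., 2002). One might expect the improvement to stop there, since $\log b$ is the usual price of choosing among $b$ predictors.

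In this paper, we show that this price need not be paid. The $b$ predictors are shifts of one sequence, and in the FGD model that sequence starts from zero. A forecast that has been accurate since the start cannot place much weight on lags that now disagree. We turn this fact into a regularizer whose range is bounded independently of $b$.

Write $L=TQ$. Our algorithm replaces the learning term by $O\big(M\sqrt{L\log(1+L/M^2)}/T\big)$ for every window length. We prove that no algorithm improves this rate when $b\ge\max\{2,(L/M^2)^{2/3}\}$ and $T\ge 2L/M^2+131$. Consequently, among bounds valid for all $b$ and $T$, a factor $1+\epsilon\le 2$ on $Q$ has optimal additive term $\Theta\big(M^2\log(2/\epsilon)/(\epsilon T)\big)$. A sufficiently large universal factor needs no additive term.

**Notation.** Let $[b]=\{1,\dots,b\}$, where $b\ge2$, and let $S_b$ be the set of probability vectors on $[b]$. The norm $\|\cdot\|$ is Euclidean and logarithms are natural.

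## 2 Problem and Background

**Local Regret.** In round $t$, an algorithm chooses $\theta_t\in\mathbb R^d$ and then observes the entire loss function $r_t$. A loss sequence is *admissible* if every $r_t$ is nonnegative, has a Lipschitz gradient, and satisfies $\|\nabla r_t\|\le M$. As in Ye et al. (2022), $r_t\equiv0$ for $t\le0$. We call this the *zero start*. The $w$-local regret (Hazan et al., 2017) is
$$\mathfrak R_w(T)=\frac1T\sum_{t=1}^T\|\nabla u_{w,t}(\theta_t)\|^2,\qquad u_{w,t}=\frac1w\sum_{i=0}^{w-1}r_{t-i}.$$
All our results hold for every $w\ge1$.

**Gradient Generators.** For $a\in\mathbb R^b$, define the forecast and its error by
$$m(\theta;a,t)=\sum_{i=1}^b a_i\nabla r_{t-i}(\theta),\qquad e_t(a,\theta)=\nabla r_t(\theta)-m(\theta;a,t).$$
The benchmark is
$$L=\min_{a\in S_b}\sum_{t=1}^T\sup_\theta\|e_t(a,\theta)\|^2,\qquad Q=L/T.$$
To *train with* $a\in S_b$ means to find an approximate zero of
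$$\bar m(\theta;a,t)=\frac1w\Big(m(\theta;a,t)+\sum_{i=1}^{w-1}\nabla r_{t-i}(\theta)\Big).$$
This field is the gradient of a smooth nonnegative function, so gradient descent reaches any positive tolerance.

## 3 Method

Our algorithm, Backtested FGD, keeps the generator and the training step. It changes how $a$ is chosen. It maintains a guess $K>0$ for $L$ and uses
$$\Lambda(K)=M^2\log\big(1+\min\{b,K/M^2\}\big),\qquad \Gamma(K)=\sqrt{K\Lambda(K)},\qquad \beta_K=\sqrt{K/\Lambda(K)}.$$
The algorithm also accepts $M=\infty$, in which case we set $\Lambda(K)=K$.

**The Regularizer.** For $j\ge0$, let $\tau_j=2^{-j}$ and
$$f_j(x)=\int_0^x\min\{1,(2-y/\tau_j)_+\}\,dy,\qquad \eta_j(a)=\sum_{i=1}^bf_j(a_i).$$
Thus $\eta_j(a)$ is the mass left after each weight is smoothly capped at $3\tau_j/2$. Define
$$\lambda_j=\min\{M^2,K\tau_j^{1/8}\},\qquad R_K=-\sum_{j\ge1}\lambda_j\sqrt{\eta_j},\qquad \psi_K=12000\Big(R_K-\min_{S_b}R_K\Big).$$
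Entropy charges every scale of weights equally, which gives it range $\log b$. Here the charges $\lambda_j$ are summable.

**The Backtest.** The regularizer is guaranteed to have enough curvature only at weights that explain the past at the current model. Before deploying $\theta$, we therefore evaluate
$$H_t(a,\theta)=\sum_{s<t}\|e_s(a,\theta)\|^2.$$
This uses the past gradients at one point. The algorithm never computes a supremum over $\theta$.

**Algorithm 1 (Backtested FGD).** The inputs are $b,w,M$ and $\delta>0$. Put $C_1=3\cdot10^5$, $C_2=25C_1$ and $K_0=\delta^2/(4C_2)$. Start with $K=K_0$, $\mathcal C=S_b$, $F=\beta_K\psi_K$ and $\hat L_0=0$. A minimum over the empty set is $\infty$. In round $t$:

1. While $\min_{\mathcal C}F>(C_1+1)K$ or $\hat L_{t-1}>K+C_2\Gamma(K)$, double $K$ and reset $\mathcal C=S_b$, $F=\beta_K\psi_K$.
2. Choose $a\in\arg\min_{\mathcal C}F$. Train with $a$ to obtain $\theta$ with $\|\bar m(\theta;a,t)\|\le\delta/2$.
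3. Replace $\mathcal C$ by $\mathcal C\cap\{a':H_t(a',\theta)\le K\}$. If $H_t(a,\theta)>4K$, *reject* $\theta$ and return to step 1.
4. *Deploy* $\theta_t=\theta$, record $a^t=a$, and observe $r_t$. With $h_t=\|e_t(\cdot,\theta_t)\|^2$, set $F\leftarrow F+h_t$ and $\hat L_t=\hat L_{t-1}+h_t(a^t)$.

The minimizations are convex programs in $b$ variables, which we assume are solved exactly. The algorithm knows neither $L$ nor $T$.

## 4 Theory

### 4.1 Existing Bounds

Theorem 2 of Ye et al. (2022), with $Q$ normalized as in their Theorem 1, states that FGD with training tolerance $\delta$ satisfies
$$\mathfrak R_w(T)\le2\delta^2+\frac2{w^2}\Big(Q+O\big(M^2\sqrt{\log b/T}\big)\Big).\tag{1}$$
The factor 2 comes from expanding a square and can be taken arbitrarily close to 1 as $\delta\to0$. We therefore study the *total excess* $w^2T\,\mathfrak R_w(T)-L$.

For scalar regression on $b$ arbitrary bounded features, the small-loss bound on the excess is $O(M\sqrt{L\log b}+M^2\log b)$ (Auer et al., 2002). Both terms diverge with $b$.

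### 4.2 The Headroom of FGD

Our hard instances use losses on $\mathbb R$ of the form
$$r_t(\theta)=\sigma\big(\alpha_t\log(2\cosh\theta)+z_t\theta\big),\qquad |z_t|\le\alpha_t\le1,\quad 0<\sigma\le M/2.\tag{2}$$
These are nonnegative combinations of the two logistic losses $\log(1+e^{\pm2\theta})$. They are convex and admissible.

**Theorem 1.** *There is a universal $c>0$ with the following property. Let $0<M,\bar L<\infty$, $b\ge\max\{2,(\bar L/M^2)^{2/3}\}$ and $T\ge2\bar L/M^2+131$. For every possibly randomized algorithm, there is a sequence of losses (2) with $L\le\bar L$ and*
$$w^2T\,\mathbb E\,\mathfrak R_w(T)\ \ge\ L+cM\sqrt{\bar L\log(1+\bar L/M^2)}.$$

The algorithm may use any generator, or none, and may have unlimited computation.

### 4.3 Regret Bound of Backtested FGD

**Theorem 2.** *Let $C=2C_2$ and $0<M\le\infty$. On every admissible sequence with a zero start and $L<\infty$, Algorithm 1 satisfies*
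$$\mathfrak R_w(T)\le\Big(\delta+\frac1w\sqrt{Q+\frac{C\,\Gamma(L)}{T}}\Big)^2.$$
*It trains $O(T\log(2+L/\delta^2))$ times in the first $T$ rounds.*

Since $Q\le4M^2$, this implies a bound of the form (1). Since $\Gamma(L)\le L$, it also implies
$$\mathfrak R_w(T)\le2\delta^2+\frac{2(1+C)}{w^2}\,Q,$$
with no dependence on $b$, $M$ or $d$. Up to a constant, this is the guarantee that Ye et al. obtain when the best generator is supplied in advance.

Letting $\delta\to0$ shows that Theorem 1 is tight. Under its conditions, the minimax total excess over admissible sequences with $L\le\bar L$ is $\Theta\big(M\sqrt{\bar L\log(1+\bar L/M^2)}\big)$.

The two theorems also determine the trade-off between the factor on $Q$ and the additive term. Fix $M<\infty$. Let $\Xi(\epsilon)$ be the infimum of all $X\ge0$ such that, for every $d,b,w,T$ and $\delta>0$, some algorithm guarantees
$$\mathbb E\,\mathfrak R_w(T)\le\Big(\delta+\frac1w\sqrt{(1+\epsilon)Q+X/T}\Big)^2$$
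on all admissible sequences with a zero start.

**Corollary 1.**

1. *For $0<\epsilon\le1$, $\ \Xi(\epsilon)=\Theta\big(M^2\epsilon^{-1}\log(2/\epsilon)\big)$.*
2. *For $1<1+\epsilon<(3+\sqrt5)/2$, $\ \Xi(\epsilon)>0$.*
3. *For $\epsilon\ge C$, $\ \Xi(\epsilon)=0$.*

In particular, at the factor 2 used in (1), the best additive term valid for all $b$ and $T$ is $\Theta(M^2/T)$.

### 4.4 The Role of the Zero Start

With a zero start, the benchmark pays for every pattern when that pattern first appears. An uncharged history removes this constraint.

**Proposition 1.** *Suppose that $r_{1-b},\dots,r_0$ may be arbitrary admissible losses, known to the algorithm. Let $M<\infty$, and let $q\ge1$ be an integer with $q2^q\le b$ and $q\le T$. For every algorithm, there is an instance with $L=0$ and $w^2T\,\mathbb E\,\mathfrak R_w(T)\ge qM^2/4$.*

Thus an additive term $\Omega(M^2\log b/T)$ is necessary in that model, whatever the factor on $Q$. To apply Theorem 2 after an offline warm-up, the warm-up rounds must be counted in $L$.

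## 5 Related Work

**Local Regret.** Hazan et al. (2017) introduced local regret and proved a worst-case lower bound of order $1/w^2$ in a constrained setting. Ye et al. (2022) introduced the benchmark studied here. Hallak (2026) shows that small windowed local regret need not imply small dynamic regret. Our results concern stationarity and include the unsmoothed case $w=1$.

**Online Regression.** The closest upper bounds are the small-loss bounds of Kivinen and Warmuth (1997) and Auer et al. (2002). Gerchinovitz and Yu (2014) give nearly matching minimax bounds on $\ell_1$-balls in terms of dimension and horizon. These works allow arbitrary features, for which a dependence on the dimension is necessary.

**Autoregressive Prediction.** Singer et al. (2002) prove regret of order $b\log T$ against linear predictors of fixed order $b$, and Anava et al. (2013) treat ARMA models. Han et al. (2013) study zero-padded autoregressive strategies, including long look-back, with horizon-dependent regret. Ghai et al. (2020) and Pai and Zheng (2026) use the underlying recursion to predict unbounded trajectories, with bounds that depend on dimension and horizon. To our knowledge, no earlier bound against this class is independent of both order and horizon.

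**Borrowed Techniques.** The regularized-leader and doubling arguments are standard (Cesa-Bianchi and Lugosi, 2006). The Fourier treatment of renewal sequences is classical (Feller and Orey, 1961). Identity (9) is the cross-relation of blind channel identification (Xu et al., 1995). Our lower bound adapts to overlapping lags the block argument of Ben-David et al. (2009) and the sparse averages used in convex aggregation (Tsybakov, 2003). The main new ingredients are Lemmas 4 and 5.

## 6 Conclusion

With a zero start and a long window, the cost of learning the best convex gradient generator is determined by that generator's error and the gradient bound. We gave matching lower and upper bounds for this cost.

The lower bound does not cover $b<(L/M^2)^{2/3}$, where Theorem 2 remains valid but need not be tight. Our constants are large and the algorithm stores all past losses, so we make no practical claim. The smallest factor that needs no additive term lies between $(3+\sqrt5)/2$ and $1+C$, and its value is open.

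## Appendix A. Proof of Theorem 1

**Extra Notation.** A *scalar instance* is a finitely supported random pair $(\xi,a)\in[-1,1]^n\times S_p$, with $\xi_s=0$ for $s\le0$. The weights $a$ may depend on all of $\xi$. Put
$$\mathcal L=\sum_{s=1}^n\Big(\xi_s-\sum_{i=1}^pa_i\xi_{s-i}\Big)^2,\qquad v=\sum_{s=1}^n\mathbb E\operatorname{Var}(\xi_s\mid\xi_1,\dots,\xi_{s-1}).$$

**Lemma 1.** *Let $p\le\min\{b,N\}$, $T\ge2N+n$ and $0<\sigma\le M/2$. Every scalar instance yields a random sequence of losses (2) such that $L\le\sigma^2(\mathcal L+2p^2/N)$ surely, and $w^2T\,\mathbb E\,\mathfrak R_w(T)\ge\sigma^2v$ for every algorithm.*

*Proof.* For $1\le t\le2N+n$, let $\alpha_t=\min\{t/N,1\}$ and $z_t=\xi_{t-2N}$. For later $t$, let $r_t=\sum_ia_ir_{t-i}$. The family (2) is convex, so these losses also belong to it.

In each of the first $2N$ rounds, the error of $a$ is at most $\sigma p/N$. In the next $n$ rounds, the terms in $\log(2\cosh\theta)$ cancel and the squared errors sum to $\sigma^2\mathcal L$. Afterwards the error is zero. This bounds $L$.

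In round $t=2N+s$, the quantity $w\nabla u_{w,t}(\theta_t)-\sigma\xi_s$ is determined by $\xi_1,\dots,\xi_{s-1}$ and the algorithm's independent randomness. The conditional second moment of $w\nabla u_{w,t}(\theta_t)$ is therefore at least $\sigma^2\operatorname{Var}(\xi_s\mid\xi_1,\dots,\xi_{s-1})$. ∎

**Lemma 2.** *For $p\ge2$ and $0<y\le1$, there is a scalar instance with $n=p+1$,*
$$\mathcal L=y^2+(1-y)^2,\qquad v=y^2+1-\frac1p\sum_{j=1}^p\frac1j.$$

*Proof.* Take a uniform sign $\zeta$ and an independent uniform $I\in[p]$. Let $\xi_1=y\zeta$. For $s>1$, let $\xi_s=\zeta$ if $I$ divides $s-1$, and $\xi_s=0$ otherwise. Let $a$ be the point mass at $I$. Its only errors occur at $s=1$ and $s=I+1$, which gives $\mathcal L$.

The first term has variance $y^2$ and reveals $\zeta$. The event $I\ge k$ is known after $k$ terms and has probability $j/p$, where $j=p-k+1$. On this event $\xi_{k+1}$ has conditional variance $\frac1j(1-\frac1j)$, and off it the conditional variance is zero. Summing over $k$ gives $v$. ∎

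**Lemma 3.** *For an integer $q\ge1$, let $n=64^q$ and $p=16^q=n^{2/3}$. There is a scalar instance with $v=n$, $\mathcal L\le4n$ surely, and*
$$\mathbb E\mathcal L\le n-\frac{\sqrt{nq}}{16000}+2n^{1/3}.$$

*Proof.* Let $\xi_1,\dots,\xi_n$ be independent uniform signs. Then $v=n$, and $\mathcal L\le4n$ for any $a$. For $i\in[p]$, the process $Z_i(t)=\sum_{s\le t}\xi_s\xi_{s-i}$ is a martingale. Put $\ell=\lfloor n/q\rfloor$, so that $\ell\ge2p$ and $\ell\ge n/(2q)$.

*Step 1: every group of lags contains a correlated one.* We claim that, for $0\le j\le q$ and $G\subseteq[p]$ of size $2^j$,
$$\mathbb E\max_{i\in G}Z_i(j\ell)\ge j\sqrt\ell/28.\tag{3}$$
The case $j=0$ is immediate. For $j\ge1$, split $G$ into equal halves and condition on the first $(j-1)\ell$ signs. Let $i,i'$ be maximizers in the two halves at that time, and set
$$Y=\sum_{s=(j-1)\ell+1}^{j\ell}\xi_s(\xi_{s-i}-\xi_{s-i'}).$$
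The increments are conditionally symmetric and bounded by 2. All but the first $p$ have second moment 2, so $\mathbb EY^2\ge2(\ell-p)\ge\ell$. The $k$-th increment raises the fourth moment by at most $96(k-1)+16$, so $\mathbb EY^4\le48\ell^2$. Hölder's inequality gives
$$\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}(\mathbb EY^4)^{-1/2}\ge\sqrt\ell/7.$$
For every constant $x$, we have $|x|\le\mathbb E|x+Y|$ because $\mathbb EY=0$. Hence $\mathbb E|x+Y|\ge\frac12\mathbb E|Y|$. Applying
$$\max\{Z_i,Z_{i'}\}=\tfrac12(Z_i+Z_{i'})+\tfrac12|Z_i-Z_{i'}|$$
at time $j\ell$ and using the induction hypothesis proves (3).

A maximum of martingales is a submartingale. So for $|G|=2^q$,
$$\mathbb E\max_{i\in G}Z_i(n)\ge q\sqrt\ell/28\ge\sqrt{nq}/40.$$

*Step 2: average the winners.* Partition $[p]$ into $\sqrt n=8^q$ groups of size $2^q$, and choose a maximizer of $Z_i(n)$ in each. Let $a'$ be uniform on the chosen lags and let $a''$ be uniform on $[p]$. Write $\mathcal E(a)=\sum_{s\le n}(\sum_ia_i\xi_{s-i})^2$. Then
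$$\mathbb E\sum_ia'_iZ_i(n)\ge\frac{\sqrt{nq}}{40},\qquad \mathbb E\sum_ia''_iZ_i(n)=0,\qquad \mathbb E\,\mathcal E(a'')\le\frac np=n^{1/3}.$$
For $i<i'$, the sum $\sum_{s\le n}\xi_{s-i}\xi_{s-i'}$ is a martingale with at most $n$ increments bounded by 1. It is thus sub-Gaussian with variance proxy $n$. The maximum of zero and all these sums has mean at most $\sqrt{2n\log p^2}$. Therefore
$$\mathbb E\,\mathcal E(a')\le\sqrt n+\sqrt{2n\log p^2}\le5\sqrt{nq}.$$
Take $a=\gamma a'+(1-\gamma)a''$. We have $\mathcal L=n-2\sum_ia_iZ_i(n)+\mathcal E(a)$ and $\mathcal E(a)\le2\gamma^2\mathcal E(a')+2\mathcal E(a'')$, so
$$\mathbb E\mathcal L\le n-(\gamma/20-10\gamma^2)\sqrt{nq}+2n^{1/3}.$$
Choose $\gamma=1/400$. ∎

**Proof of Theorem 1.** Put $\rho=\bar L/M^2$.

Suppose first that $\rho\ge2\cdot64^{17}$. Let $n=64^q$ be the largest power of 64 not exceeding $\rho/2$, so $q\ge17$. Apply Lemmas 1 and 3 with $N=n$ and $\sigma=M/2$. The conditions $p\le b$ and $3n\le T$ hold, and surely $L\le5\sigma^2n\le\bar L$. The expected excess is at least
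$$\sigma^2\Big(\frac{\sqrt{nq}}{16000}-4n^{1/3}\Big)\ge\frac{\sigma^2\sqrt{nq}}{32000}.$$
Since $n>\rho/128$, this is at least a universal multiple of $M^2\sqrt{\rho\log(1+\rho)}$.

For smaller $\rho$, apply Lemmas 1 and 2 with $p=2$, $y=1$, $N=64$ and $\sigma^2=\min\{M^2,\bar L\}/4$. This needs 131 rounds and gives $L\le9\sigma^2/8\le\bar L$ and $v=5/4$. The expected excess is at least $\sigma^2/8$. As $\rho$ is bounded, this is at least a universal multiple of $\bar L$, and $\bar L\ge M\sqrt{\bar L\log(1+\rho)}$.

In both cases, some realization of the losses has expected excess at least the average. ∎

## Appendix B. Proof of Theorem 2

The definitions give
$$(\log2)\min\{K,M^2\}\le\Lambda(K)\le\Gamma(K)\le K,\qquad \sqrt2\,\Gamma(K)\le\Gamma(2K)\le2\Gamma(K).\tag{4}$$
Also $\beta_K\ge1$ and $\beta_K\Lambda(K)=K/\beta_K=\Gamma(K)$.

### B.1 The Lags of an Accurate Generator Agree

**Lemma 4.** *Let $(x_s)$ be a real sequence with $x_s=0$ for $s\le0$. Let $a\in S_b$, $\varepsilon_s=x_s-\sum_ia_ix_{s-i}$ and $H=\sum_{s<t}\varepsilon_s^2$. Let $0\le\nu_i\le a_i$, with $\eta=\sum_i\nu_i>0$ and $\tau=\max_i\nu_i$. Then*
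$$V:=\min_{x\in\mathbb R}\sum_i\nu_i(x_{t-i}-x)^2\le\sqrt{50}\,H\,\tau^{1/4}\eta^{-1/2}.$$

*Proof.* Assume $V>0$. Let $\mu=\nu/\eta$, let $\bar x=\sum_i\mu_ix_{t-i}$, and put $D_i=\nu_i(x_{t-i}-\bar x)$. Then
$$\sum_iD_i=0,\qquad\sum_iD_ix_{t-i}=V,\qquad\sum_iD_i^2\le\tau V.$$
Let $A,D,P$ be the polynomials whose coefficients of $z^i$ are $a_i,D_i,\mu_i$. All integrals below are over the unit circle with normalized measure.

*Step 1: reduction to an integral.* The polynomial $1-A$ has no zero in the open unit disc. A zero $z$ on the circle satisfies $z^i=1$ whenever $a_i>0$. It is simple because $zA'(z)=\sum_iia_i>0$, and it is also a zero of $D$. So $D/(1-A)=\sum_{n\ge1}\gamma_nz^n$ is analytic on a neighborhood of the closed disc.

The zero start gives $V=\sum_{n\ge1}\gamma_n\varepsilon_{t-n}$. By Cauchy–Schwarz and Parseval,
$$V^2\le H\int\frac{|D|^2}{|1-A|^2}.\tag{5}$$
On the circle,
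$$|D|^2=\Big|\sum_iD_i(z^i-1)\Big|^2\le V\sum_i\nu_i|1-z^i|^2\le2V\operatorname{Re}(1-A).$$
Hence, almost everywhere,
$$\frac{|D|^2}{|1-A|^2}\le2V\operatorname{Re}\frac1{1-A}.\tag{6}$$

*Step 2: a renewal estimate.* Let $0=X_0<X_1<\cdots$ be a random walk with step distribution $a$, and let $\pi_n$ be the probability that it visits $n$. In the open disc, $1/(1-A)=\sum_{n\ge0}\pi_nz^n$, and this function has nonnegative real part. Applying Fatou's lemma to $\operatorname{Re}\frac1{1-A(rz)}$ as $r\uparrow1$ gives
$$\int\operatorname{Re}\frac1{1-A}\le1,\qquad\int|P|^2\operatorname{Re}\frac1{1-A}\le\sum_{i\ge j}\mu_i\mu_j\pi_{i-j}.\tag{7}$$
The last sum is the probability that the walk visits $I-I'$, where $I,I'\sim\mu$ are independent of each other and of the walk.

Fix $k\ge1$. Conditioning on $I'$ and the walk shows that a visit at one of $X_0,\dots,X_{k-1}$ has probability at most $k\tau/\eta$. A later visit requires each of the first $k$ steps to be smaller than $I$. Let $G(i)=\sum_{j\ge i}\mu_j$. A step is at least $i$ with probability at least $\eta G(i)$, and $\Pr[G(I)\le x]\le x$ for all $x\in[0,1]$. A later visit therefore has probability at most
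$$\mathbb E\,e^{-k\eta G(I)}\le\int_0^1e^{-k\eta x}dx\le\frac1{k\eta}.$$
Take $k=\lceil\tau^{-1/2}\rceil$ and put $y=\sqrt\tau/\eta$. The last sum in (7) is then at most $3y$.

*Step 3: split the circle.* Inequalities (5), (6) and the first part of (7) give $V\le2H$.

Where $|P|\le1/2$, we have $|1-A|\ge\operatorname{Re}(1-A)\ge\eta\operatorname{Re}(1-P)\ge\eta/2$. This region contributes at most $4\tau V/\eta^2=4y^2V$ to the integral in (5). Elsewhere $1\le4|P|^2$, so (6) and (7) bound the contribution by $24yV$. Thus
$$V\le H\min\{2,4y^2+24y\}\le H\min\{2,25y\}\le H\sqrt{50y}.\qquad∎$$

### B.2 Range and Curvature of the Regularizer

**Lemma 5.**

1. *The function $\psi_K$ is continuous and convex on $S_b$, and $0\le\psi_K\le C_1\Lambda(K)$.*
2. *Suppose $a,a'\in S_b$ both satisfy $H_t(\cdot,\theta)\le4K$, and put $\Delta=a'-a$. For every $s\le t$, the function $x\mapsto\psi_K(a+x\Delta)-x^2\|m(\theta;\Delta,s)\|^2$ is convex on $[0,1]$.*

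*Proof.* **Part 1.** Each $\eta_j$ is concave with values in $(0,1]$, and the series defining $R_K$ converges uniformly. This gives continuity and convexity.

We have $\sqrt{\eta_j}\le\min\{1,\sqrt{2b\tau_j}\}\le\min\{1,b\tau_j^{1/8}\}$. For $M<\infty$ and $\kappa=\min\{b,K/M^2\}$, it follows that
$$0\le-R_K\le M^2\sum_{j\ge1}\min\{1,\kappa2^{-j/8}\}\le M^2\int_0^\infty\frac{2\kappa2^{-x/8}}{1+\kappa2^{-x/8}}\,dx\le24\Lambda(K).$$
For $M=\infty$, use $\sum_{j\ge1}2^{-j/8}\le12$. Finally, $12000\cdot24\le C_1$.

**Part 2.** Since $H_s\le H_t$, it suffices to treat $s=t$. By convexity, $H_t(\cdot,\theta)\le4K$ on the whole segment. Project the gradients at $\theta$ onto a unit vector in the direction of $m(\theta;\Delta,t)$, and let $y_i$ be the projection of $\nabla r_{t-i}(\theta)$. Then $\sum_i\Delta_iy_i=\|m(\theta;\Delta,t)\|$. At every point of the segment, Lemma 4 applies to the projected sequence with $H\le4K$.

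Discard the coordinates that vanish on the whole segment. On a compact subinterval of $(0,1)$, the others are bounded away from zero, so only finitely many $\eta_j$ vary. Hence $R_K$ is $C^1$ and locally piecewise $C^2$ along the open segment. It suffices to prove
$$\Big(\sum_i\Delta_iy_i\Big)^2\le6000\,R_K''\tag{8}$$
at each interior point where no moving coordinate is a power of 2. Rename such a point $a$, and define
$$I_j=\{i:\tau_j<a_i\le2\tau_j\},\qquad B_j=\sum_{i\in I_j}\frac{\Delta_i^2}{\tau_j},\qquad\dot\eta_j=\sum_if_j'(a_i)\Delta_i.$$
The sets $I_j$, $j\ge1$, partition the coordinates. Differentiating twice gives
$$R_K''=\sum_{j\ge1}\lambda_jW_j,\qquad W_j=\frac{B_j}{2\eta_j^{1/2}}+\frac{\dot\eta_j^2}{4\eta_j^{3/2}}.$$

*Variances at each scale.* For $j\ge0$, put
$$\bar y_j=\frac1{\eta_j}\sum_if_j(a_i)y_i,\qquad V_j=\sum_if_j(a_i)(y_i-\bar y_j)^2.$$
For $j\ge1$, we have $f_j(a_i)\le f_{j-1}(a_i)\le\min\{a_i,3\tau_j\}$. Jensen's inequality and Lemma 4 therefore give
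$$\eta_j(\bar y_j-\bar y_{j-1})^2\le V_{j-1},\qquad V_{j-1}\sqrt{\eta_j}\le V_{j-1}\sqrt{\eta_{j-1}}\le40K\tau_j^{1/4}.$$

*Decomposition.* Let $J\ge0$ be the number of $j\ge1$ with $K\tau_j^{1/8}\ge M^2$. Set
$$\tilde y_i=\bar y_J+\sum_{j>J}f_j'(a_i)(\bar y_j-\bar y_{j-1}).$$
These sums are finite. Since $\sum_i\Delta_i=0$,
$$\sum_i\Delta_iy_i=\sum_{j\ge1}\sum_{i\in I_j}\Delta_i(y_i-\tilde y_i)+\sum_{j>J}\dot\eta_j(\bar y_j-\bar y_{j-1}).$$
For $i\in I_j$, note that $f_k'(a_i)=1$ when $k<j$ and $f_k'(a_i)=0$ when $k>j$.

*Large weights.* If $i\in I_j$ with $j\le J$, then $\tilde y_i=\bar y_J$ and $|y_i-\tilde y_i|\le2M$. Use Cauchy–Schwarz with weights $a_i$, together with $B_j\le2W_j$ and $\lambda_j=M^2$. These coordinates contribute in total at most
$$2M\Big(\sum_{j\le J}B_j\Big)^{1/2}\le\Big(8\sum_{j\le J}\lambda_jW_j\Big)^{1/2}.$$
This part is absent if $J=0$, and in particular if $M=\infty$.

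*Small weights.* If $i\in I_j$ with $j>J$, then $\tilde y_i$ lies between $\bar y_{j-1}$ and $\bar y_j$, and $f_j(a_i)\ge\tau_j$. The triangle inequality gives
$$\Big(\sum_{i\in I_j}\tau_j(y_i-\tilde y_i)^2\Big)^{1/2}\le\sqrt{V_{j-1}}+\sqrt{\eta_j}\,|\bar y_j-\bar y_{j-1}|\le2\sqrt{V_{j-1}}.$$
So the two terms with index $j$ in the decomposition contribute at most
$$2\sqrt{B_jV_{j-1}}+|\dot\eta_j|\sqrt{V_{j-1}/\eta_j}\le\sqrt{12\,V_{j-1}\sqrt{\eta_j}\,W_j}\le\sqrt{480\,\tau_j^{1/8}\lambda_jW_j}.$$

A final application of Cauchy–Schwarz bounds the left side of (8) by $(8+480\cdot12)R_K''\le6000R_K''$. ∎

### B.3 Progress Within an Epoch

An *epoch* is a period during which $K$ is fixed. The potential $\Phi=\min_{\mathcal C}F$ is zero when an epoch begins.

**Lemma 6.** *A deployment in round $t$ raises $\Phi$ by at least $h_t(a^t)/(1+1/\beta_K)$. A rejection in round $t$ raises $\Phi$ by at least $K/t$.*

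*Proof.* We use the following fact. If $G(x)-gx^2$ is convex on $[0,1]$ and $G$ is minimized at 0, then $G(1)\ge G(0)+g$. Indeed, $G(0)\le G(x)\le(1-x)G(0)+xG(1)-gx(1-x)$, and we may let $x\downarrow0$.

Let $F$ be the objective before the update, and let $a,\theta$ be the choices in step 2. If the new feasible set is empty, there is nothing to prove. Otherwise, let $a'$ minimize the new objective over it. The segment $[a,a']$ lies in the old feasible set, which is convex.

For a deployment, both endpoints have $H_t(\cdot,\theta)\le4K$. Put $y=\|m(\theta;a'-a,t)\|$. Lemma 5 and the fact above give $F(a')\ge F(a)+\beta_Ky^2$. So $\Phi$ rises by at least $h_t(a')+\beta_Ky^2$, while
$$h_t(a)\le\big(\sqrt{h_t(a')}+y\big)^2\le(1+1/\beta_K)\big(h_t(a')+\beta_Ky^2\big).$$

For a rejection, choose $a''\in[a,a']$ with $H_t(a'',\theta)=4K$. Since $H_t(a',\theta)\le K$, the triangle inequality gives $\sum_{s<t}\|m(\theta;a'-a'',s)\|^2\ge K$. Some summand is therefore at least $K/t$. The convex function $F$ is nondecreasing from $a$ to $a'$. Applying Lemma 5 and the same fact on $[a'',a']$ gives
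$$F(a')\ge F(a'')+\beta_KK/t\ge F(a)+K/t.\qquad∎$$

### B.4 Completing the Proof

Let $a^*$ attain $L$, and put $L_t=\sum_{s\le t}\sup_\theta\|e_s(a^*,\theta)\|^2$.

**Lemma 7.** *Suppose that $t$ rounds have been deployed and the current guess satisfies $K\ge L_t$. Then $\Phi\le(C_1+1)K$ and $\hat L_t\le L_t+C_2\Gamma(K)$.*

*Proof.* Every backtest so far assigns $a^*$ a value of at most $L_t$, so $a^*\in\mathcal C$. If the current epoch began after round $s$, then
$$\Phi\le F(a^*)\le C_1\Gamma(K)+L_t-L_s\le(C_1+1)K.$$
By Lemma 6 and $(L_t-L_s)/\beta_K\le\Gamma(K)$,
$$\hat L_t-\hat L_s\le L_t-L_s+(2C_1+1)\Gamma(K).$$

Call an earlier epoch *bad* if its guess $K'$ and the number $t'$ of rounds deployed by its end satisfy $L_{t'}>K'$. The last display applies to every epoch that is not bad, with that epoch's guess. By (4), the epochs after the last bad one contribute at most $3.5(2C_1+1)\Gamma(K)$ to $\hat L_t-L_t$. If no epoch is bad, we are done.

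Otherwise, let $K'\le K/2$ and $t'\ge1$ belong to the last bad epoch. Round $t'$ was deployed with a guess of at most $K'$. Steps 1 and 3 therefore ensure
$$\hat L_{t'-1}\le K'+C_2\Gamma(K')\le L_{t'}+\frac{C_2}{\sqrt2}\Gamma(K),\qquad H_{t'}(a^{t'},\theta_{t'})\le2K.$$
Write $a=a^{t'}$ and evaluate all errors at $\theta_{t'}$. Convolutions commute, so
$$e_{t'}(a)=\sum_ia_i^*e_{t'-i}(a)+e_{t'}(a^*)-\sum_ia_ie_{t'-i}(a^*).\tag{9}$$
The first sum has norm at most $\sqrt{2K}$. By Cauchy–Schwarz, the remaining terms together have norm at most $\sqrt{(1+\|a\|^2)L_{t'}}\le\sqrt{2K}$. Hence, by (4),
$$h_{t'}(a^{t'})\le\min\{8K,4M^2\}\le12\Gamma(K).$$
Adding the contributions gives
$$\hat L_t-L_t\le\Big(\frac{C_2}{\sqrt2}+12+3.5(2C_1+1)\Big)\Gamma(K)\le C_2\Gamma(K).\qquad∎$$

**Proof of Theorem 2.** By Lemma 7, neither test in step 1 triggers during the first $T$ rounds once $K\ge L$. Thus $K\le\max\{K_0,2L\}$, and there are $O(\log(2+L/\delta^2))$ epochs. Before every training call, $\Phi\le(C_1+1)K$. By Lemma 6, each epoch has at most $(C_1+1)T+1$ rejections. This proves termination and the bound on training calls.

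If the guess after round $T$ is below $L$, append empty epochs that double it until it first reaches or exceeds $L$. The proof of Lemma 7 did not use the reason for a doubling, so it still applies. In either case,
$$\hat L_T\le L+C_2\Gamma(\max\{K_0,2L\})\le L+C\,\Gamma(L)+\delta^2/4.$$
Finally, $\nabla u_{w,t}(\theta_t)=\bar m(\theta_t;a^t,t)+e_t(a^t,\theta_t)/w$. Minkowski's inequality gives
$$\sqrt{\mathfrak R_w(T)}\le\frac\delta2+\frac1w\sqrt{\hat L_T/T}\le\delta+\frac1w\sqrt{Q+C\,\Gamma(L)/T}.\qquad∎$$

## Appendix C. Details of the Results in Sections 4.3 and 4.4

**Proof of Corollary 1.** Part 3 follows from Theorem 2 and $\Gamma(L)\le L$.

For the upper bound in part 1, use $\log(1+x)\le\log(1/g)+gx$, valid for $0<g\le1$, with $g=\epsilon^2/C^2$:
$$C\,\Gamma(L)\le\frac\epsilon2L+\frac{C^2}{2\epsilon}\Lambda(L)\le\epsilon L+\frac{C^2M^2}{\epsilon}\log\frac C\epsilon.$$

For the lower bounds, let $\delta\to0$ in the definition of $\Xi$. Theorem 1 gives, for every $\rho>0$,
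$$\Xi(\epsilon)\ge M^2\Big(c\sqrt{\rho\log(1+\rho)}-\epsilon\rho\Big).$$
If $x=c/(2\epsilon)\ge e$, choose $\rho=x^2\log x$. Then $\Xi(\epsilon)\ge\frac c2M^2x\log x$, which proves part 1 for $\epsilon\le c/(2e)$.

Next apply Lemmas 1 and 2 with $\sigma=M/2$, and let $N\to\infty$. For all $p\ge2$ and $0<y\le1$,
$$\Xi(\epsilon)\ge\frac{M^2}4\Big(y^2+1-\frac1p\sum_{j=1}^p\frac1j-(1+\epsilon)\big(y^2+(1-y)^2\big)\Big).$$
With $p=16$, $y=1/2$ and $\epsilon\le1$, the expression in parentheses exceeds $0.03$. This completes part 1.

With $y=(\sqrt5-1)/2$, we have $(y^2+1)/(y^2+(1-y)^2)=(3+\sqrt5)/2$. Letting $p\to\infty$ proves part 2. ∎

**Proof of Proposition 1.** Use the losses (2) with $\sigma=M/2$ and $\alpha_t=1$. Let the last $q2^q$ values of $z_t$ in the history be the concatenation of all sign words of length $q$, and let the earlier values be zero. Draw $I$ uniformly from $\{q,2q,\dots,2^qq\}$, and set $r_t=r_{t-I}$ for all $t\ge1$.

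The point mass at $I$ has no error, so $L=0$. The word $(z_1,\dots,z_q)$ is uniform, so each of its signs has conditional variance 1. The conditional-variance argument of Lemma 1 gives $w^2T\,\mathbb E\,\mathfrak R_w(T)\ge qM^2/4$ on average over $I$, and hence for some value of $I$. ∎
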